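# FINITE TERMINATION OF COLUMN GENERATION FOR ALMOST EVERY ROUGH OBJECTIVE UNDER THE EXTENDED SLATER CONDITION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Column generation with exact pricing is studied for semi-infinite programs on a compact set, under Greenberg's Extended Slater Condition. For almost every continuous objective, in the sense of prevalence, every run stops after finitely many iterations at an exact optimum. For Lipschitz constraints this remains true among objectives with modulus of continuity $r\log^\beta(1/r)$ if $\beta>3/2$. It is false if $0\le\beta<3/2$, already for one linear equality on an interval. The case $\beta=3/2$ is left open.

Keywords: Column generation, Semi-infinite programming, Finite termination, Prevalence, Lagrange multipliers.

## INTRODUCTION

We ask how often column generation on a semi-infinite program actually runs forever. Greenberg (6) assumes only continuous data and a Slater condition adapted to equalities. He sets finite termination aside and studies the limit points of infinite runs. Our first conclusion is that, under his hypotheses, infinite runs occur only for a null set of objectives.

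The cause is that most continuous functions are rough, and our main result measures how much roughness is needed. For Lipschitz constraints, the modulus $r\log^\beta(1/r)$ suffices on every compact set when $\beta>3/2$. It does not suffice on an interval when $\beta<3/2$.

Earlier analysis gives convergence in the limit (6, 9) or termination within a tolerance (13). Locally polyhedral systems (2) behave like finite ones, but there the structure is a hypothesis. In probability, Groeneboom (7), Abramson and Evans (1) and Ouaki (12) obtained discrete sets of maximizers for tilted Brownian and Lévy paths. Their methods use the Markov property in one variable. Similar behavior is reported for fractional Brownian fields (14). Brownian and fractional Brownian paths are rougher than our threshold by a power of $r$, and we know of no earlier result that locates it. Baire category points the other way: the concave envelope of a typical continuous function on a cube is continuously differentiable in the interior (4).

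Three ideas are borrowed. Our count of maximizers adapts the witness method of Moitra and O'Donnell (11). The passage from small probability to probability zero follows Matoušková (10). Viewing difference quotients as a martingale is classical; see (3). The new point is that this martingale property survives, approximately, at a point *selected by maximization*. Both halves of the threshold rest on it.

## PROGRAM DESCRIPTION

Let $S\subset R^n$ be nonempty and compact, and let $f:S\to R$ and $g:S\to R^m$ be continuous. Each relation $\rho_i$ is $\le$, $=$ or $\ge$. Points of $S$ are *policies*, and a *mixed strategy* $w$ is a finitely supported probability on $S$. The program is

$$\text{Maximize } E_w(f):\quad E_w(g)\ \rho\ 0 .$$

Let $Y$ be the cone of multipliers, with $y_i\ge0$ for $\le$ and $y_i\le 0$ for $\ge$. Put

$$L^*(y)=\max_{x\in S}\{f(x)-y\,g(x)\}.$$

A *run* starts from a finite set $S_0$ that supports a feasible mixed strategy. At iteration $k$ it picks any $y^k\in Y$ minimizing $\max_{x\in S_k}\{f(x)-y\,g(x)\}$. The minimum $z^k$ is the value of the program restricted to $S_k$. If $L^*(y^k)=z^k$, the run *terminates*, and both restricted solutions are optimal. Otherwise any maximizer $x^k$ of $f-y^kg$ is added to $S_k$. This policy is necessarily new.

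The Extended Slater Condition of (6) requires the following. For each $i$ and each nonzero sign that $y_i$ may take, some policy satisfies the other constraints and has $g_i$ strictly of the opposite sign. It clearly implies

$$\text{for each nonzero } e\in Y \text{ there is } x\in S \text{ with } e\,g(x)<0. \tag{Q}$$

Under (Q), *every run has bounded multipliers*. Otherwise $|y^k|\to\infty$ and $y^k/|y^k|\to e$ along a subsequence, on which $e\,g(x^k)\to\min_S e\,g<0$. Fix $j$ with $e\,g(x^j)<0$. Then $z^k\ge f(x^j)-y^kg(x^j)\to\infty$ along the subsequence, whereas $z^k\le\max f$.

Throughout, $|\cdot|$ is the maximum norm. For $\beta\ge0$ let

$$\omega(r)=\int_0^r\bigl(1+\log^+(1/t)\bigr)^\beta dt .$$

This concave function lies between $r(1+\log^+(1/r))^\beta$ and a constant multiple of it. Let $[f]_\beta$ be the least constant with $|f(x)-f(x')|\le[f]_\beta\,\omega(|x-x'|)$. The space $C_\beta(S)$ has norm $\|f\|_\beta=\max|f|+[f]_\beta$. For $\beta=0$ it is the Lipschitz space.

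Following (8), a property holds for *almost every* element of a Banach space if it holds on a Borel set $P$ for which some compactly supported probability $\mu$ satisfies

$$\mu\{h:f+h\in P\}=1\quad\text{for every } f .$$

In finite dimensions this is the Lebesgue notion.

Finally, call $x$ a *$\lambda$-peak* of $F\in C(S)$ if

$$F(x')\le F(x)+\lambda|x'-x|\quad\text{for all } x'\in S.$$

Such points appear in Ekeland's principle (5). Call $F$ *finitely peaked* if it has finitely many $\lambda$-peaks for each $\lambda$. These functions form a Borel set, because having $N$ such peaks at mutual distances at least $1/p$ is a closed condition.

If $g$ is Lipschitz and the multipliers are bounded, all generated policies are $\lambda$-peaks of $f$ for one $\lambda$. Hence *if $f$ is finitely peaked, $g$ is Lipschitz and (Q) holds, every run terminates.*

## MAIN RESULTS

### Above the threshold

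Fix $\beta>3/2$, $\lambda\ge1$ and $0<\varepsilon<1$. We shall construct a random function $\tilde h$ with $\|\tilde h\|_\beta\le4n\varepsilon$ such that

$$\Pr\{f+\tilde h\text{ has infinitely many $\lambda$-peaks}\}\le\varepsilon\quad\text{for every } f\in C(S). \tag{A}$$

The plan is to add noise of slope slightly more than $j$ at the $j$-th scale. Over $N$ scales these slopes may total about $N^2$. At the peaks they total only about $N^{3/2}$, and the excess elsewhere can be trimmed.

**The noise.** Choose $\gamma$ with $1<\gamma<\beta-\tfrac12$. Constants $C$ depend only on $n,\beta,\gamma$. We take an integer $J$ large in terms of $n,\beta,\gamma,\lambda,\varepsilon$, and afterwards a large integer $q$. Neither depends on $f$. For $j\ge J$ put

$$r_j=10^{-j},\qquad b_j=j^\gamma/q .$$

We may assume $b_{j+1}\le2b_j$.

Fix a smooth $\varphi:R^n\to[0,1]$ equal to 1 for $|x|\le3$ and to 0 for $|x|\ge4$. Define the layers

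$$h_j(x)=b_jr_j\sum_{c\in Z^n}\xi_{j,c}\,\varphi\Bigl(\frac{x+\theta_j}{r_{j+2}}-c\Bigr).$$

Here $\xi_{j,c}$ depends only on $j$ and on $c$ modulo 400, and is uniform on $[0,1]$. The shift $\theta_j$ is uniform on $[0,4r_j)^n$. All these variables are independent.

Each $h_j$ has period $4r_j$ in every coordinate. Its values, first derivatives and second derivatives are bounded by $Cb_jr_j$, $Cb_j$ and $Cb_j/r_j$, respectively. Put

$$H=\sum_{j\ge J}h_j,\qquad F=f+H .$$

**Labels.** Cover $S$ by $N_0$ closed *base cubes* of side $r_J$. A *class of level $j$* is the union of the translates, by $4r_jZ^n$, of one closed cube of the grid $r_{j+2}Z^n$. There are $400^n$ classes of each level. Two points of one class are at distance at most $r_{j+2}$ or more than $r_j$.

A *label* of length $p\ge0$ consists of a base cube and classes of levels $J\le j_1<\dots<j_p$, with consecutive levels differing by at least 2. Its *set* $T$ is the intersection of $S$, the cube and the classes. Labels and their sets are not random.

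Let $x$ be a $\lambda$-peak of $F$. A *rival at level $j\ge J$* is a point $x'\in S$ with

$$F(x')\ge F(x),\qquad r_{j+1}<|x'-x|\le r_j .$$

Let $j_1$ be the first level with a rival, and let $j_{i+1}$ be the first such level that is at least $j_i+2$. This list may be empty, finite or infinite. Choose a base cube containing $x$, and a class containing $x$ at each listed level. The labels formed from finite initial segments of this list are said to be *realized* by $x$.

Let $T$ be the set of such a label of length $p$, and let $z$ be any maximizer of $F$ on $T$. If $z\ne x$, then $z$ is a rival. The classes exclude the levels $j_i$ and $j_i+1$ for $i\le p$. Therefore

$$z=x,\quad\text{or } j_{p+1}\text{ exists and } |z-x|\le r_{j_{p+1}}. \tag{B}$$

For $j\in\{j_1,\dots,j_p\}$ put

$$R_j=\{x'\in S:\ r_{j+1}/2\le|x'-z|\le2r_j\},\qquad G_j=\max_{R_j}F-F(z).$$

By (B) the ring $R_j$ contains a rival, so $G_j\ge F(x)-F(z)\ge-\lambda r_{j+2}$. Since $x$ is a peak and $F(z)\ge F(x)$, we also have $G_j\le3\lambda r_j$. Thus

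$$|G_{j_i}|\le3\lambda r_{j_i}\qquad(i=1,\dots,p). \tag{C}$$

**Counting peaks.** Fix a label with $T\neq\emptyset$, and condition on the shifts. For each $i$, choose a bump of layer $j_i$ whose center lies in the label's class of that level. Call its coefficient $\xi_i$. Condition also on all coefficients other than $\xi_1,\dots,\xi_p$.

Changing $\xi_i$ adds a constant to $F$ on $T$. We may therefore fix a maximizer $z$ on $T$ that does not depend on $\xi_1,\dots,\xi_p$. If one of its rings is empty, the label is not realized.

The periodic bump belonging to $\xi_i$ equals 1 at $z$ and on every finer ring $R_{j_l}$, $l>i$. It vanishes on $R_{j_i}$. Hence

$$G_{j_i}=-b_{j_i}r_{j_i}\xi_i+(\text{a function of }\xi_{i+1},\dots,\xi_p).$$

Integrating over $\xi_1,\xi_2,\dots$ in this order shows that (C) has probability at most $\prod_i6\lambda/b_{j_i}$.

Choose $J$ so that $6\lambda\,400^n\sum_{j\ge J}j^{-\gamma}\le1/10$. The expected number of realized labels of length $p$ is then at most

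$$N_0\,(q/10)^p/p!\,.$$

This is summable in $p$, so almost surely only finitely many labels are realized. Every list is then finite, and by (B) a peak is determined by its complete label. We conclude:

(i) Almost surely $F$ has finitely many $\lambda$-peaks.

(ii) Except with probability $N_0(e/10)^q$, every list has fewer than $q$ entries.

**Slopes at a maximizer.** Put $D_N=\sum_{j=J}^N\nabla h_j$. We claim that for each fixed nonempty compact $T\subset S$ and each $N\ge J$,

$$\Pr\{|D_N(z)|>\varepsilon N^\beta\text{ for some maximizer } z \text{ of } F \text{ on } T\}\le N^{-4q}. \tag{D}$$

Condition on the coefficients, and fix a coordinate direction. Regard $V=\max_TF$ as a function of the shifts. Let $d_j$ be its derivative with respect to that coordinate of $\theta_j$. It exists almost surely, and it then equals the corresponding derivative of $h_j$ at every maximizer. So we must bound $\sum_{j=J}^N d_j$.

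Let $B=\lceil6q\log_2N\rceil$. Define $V_j$ and $\tilde d_j$ as we did $V$ and $d_j$, but with all layers of index at least $j+B$ deleted. Then $|\tilde d_j|\le Cb_j$, and $\tilde d_j$ depends only on shifts of index below $j+B$. As the derivative of a periodic Lipschitz function, it has mean zero in $\theta_j$ when the other shifts are fixed. Hence the $\tilde d_j$ in each residue class modulo $B$ are martingale differences.

The Azuma–Hoeffding bound (15) states that martingale differences with $|a_j|\le c_j$ satisfy $E\exp(t\sum a_j)\le\exp(t^2\sum c_j^2/2)$. Hölder's inequality over the $B$ residue classes gives

$$E\exp\Bigl(t\sum_{j=J}^N\tilde d_j\Bigr)\le\exp(Ct^2BNb_N^2).$$

Since $2\beta-1-2\gamma>0$, for large $J$ we obtain

$$\Pr\Bigl\{\Bigl|\sum\tilde d_j\Bigr|>\tfrac12\varepsilon N^\beta\Bigr\}\le2\exp\Bigl(-\frac{\varepsilon^2qN^{2\beta-1-2\gamma}}{C\log N}\Bigr)\le N^{-5q}.$$

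To compare $d_j$ with $\tilde d_j$, consider any periodic $U$ such that $U(t)+\kappa t^2/2$ is convex. For $s>0$ the function

$$\frac{U(t+s)-U(t)}s-U'(t)$$

has mean zero and is at least $-\kappa s/2$. Its mean absolute value is therefore at most $\kappa s$.

This applies to both $V$ and $V_j$, as functions of the chosen coordinate of $\theta_j$, with $\kappa=Cb_j/r_j$. Also $|V-V_j|\le Cb_jr_j5^{-B}$. Taking $s=r_j2^{-B}$ gives

$$E|d_j-\tilde d_j|\le2\kappa s+2\sup|V-V_j|/s\le Cb_j2^{-B}.$$

By Markov's inequality, $\sum|d_j-\tilde d_j|$ exceeds $\frac12\varepsilon N^\beta$ with probability at most $C\varepsilon^{-1}N^{1+\gamma-\beta-6q}\le N^{-5q}$. Adding the two estimates over the $n$ coordinates proves (D).

**Trimming.** At most $N_0(1+2N\cdot400^n)^q\le N_0N^{2q}$ labels have length below $q$ and all levels at most $2N$. Apply (D) to each of their sets, for every $N\ge J$. Together with (ii), the total exceptional probability is at most

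$$N_0(e/10)^q+N_0\sum_{N\ge J}N^{-2q}.$$

Choose $q$ to make this at most $\varepsilon$, and work outside the exceptional event.

Let $x$ be a peak, and cut its list after level $2N$. By (B), a maximizer $z$ on the resulting set has $|z-x|\le r_{2N}$. The bound on second derivatives gives

$$|D_N(x)|\le\varepsilon N^\beta+Cb_N10^{-N}\le2\varepsilon N^\beta\qquad(N\ge J).$$

If $r=|x'-x|$ lies in $(r_{N+1},r_N]$, Taylor's formula for the layers up to $N$ yields

$$|H(x')-H(x)|\le2n\varepsilon N^\beta r+C\sum_{j\le N}\frac{b_j}{r_j}r^2+C\sum_{j>N}b_jr_j\le(2n\varepsilon N^\beta+CN^\gamma)\,r .$$

For large $J$ this is at most $3n\varepsilon\,\omega(r)$. The same bound holds for $r>r_J$, since $0\le H\le Cb_Jr_J\le\varepsilon\,\omega(r_J)\le\varepsilon$.

Now define

$$\tilde h(x)=\min_{x'\in S}\{H(x')+3n\varepsilon\,\omega(|x-x'|)\}.$$

This function does not depend on $f$. It always satisfies $0\le\tilde h\le H$ and $\|\tilde h\|_\beta\le4n\varepsilon$. Outside the exceptional event, $\tilde h=H$ at every $\lambda$-peak of $F$.

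Let $z$ be a $\lambda$-peak of $\tilde F=f+\tilde h$, and let $x$ maximize $F-\lambda|\cdot-z|$. Then $x$ is a $\lambda$-peak of $F$, so

$$F(x)-\lambda|x-z|=\tilde F(x)-\lambda|x-z|\le\tilde F(z)\le F(z).$$

Thus $z$ is also a $\lambda$-peak of $F$. By (i), this proves (A).

Finally, take independent functions $\tilde h^{(i)}$ satisfying (A) with $\lambda=i$ and $\varepsilon=2^{-i}$, and let $h$ be their sum. Condition on all terms but the $i$-th. For every $i\ge\lambda$, the probability that $f+h$ has infinitely many $\lambda$-peaks is at most $2^{-i}$, so it is zero. This establishes the

**FINITE PEAK THEOREM:**

*Let $S\subset R^n$ be compact and $\beta>3/2$. There is a random function $h$ with $\|h\|_\beta\le4n$ such that, for every $f\in C(S)$, the function $f+h$ is almost surely finitely peaked.*

Apply this with an exponent $\beta'\in(3/2,\beta)$. By the Arzelà–Ascoli theorem, closed balls of $C_{\beta'}(S)$ are compact in $C_\beta(S)$, in each Hölder space of exponent below 1, and in $C(S)$. On these balls all the topologies agree. So the law of $h$ is a compactly supported probability in each space.

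If $g$ is merely continuous, replace $S$ by the graph of $g$ in $R^{n+m}$. This leaves $C(S)$ unchanged and makes $g$ linear. We arrive at the

**TERMINATION THEOREM:**

*Let $S\subset R^n$ be compact.*

*(1) Let $g$ be continuous and satisfy the Extended Slater Condition, or only (Q). For almost every $f\in C(S)$, every run terminates.*

*(2) Let $\beta>3/2$. Almost every $f\in C_\beta(S)$ is finitely peaked. For such $f$, every run terminates for every Lipschitz constraint system satisfying (Q). The same holds in each Hölder space of exponent in $(0,1)$.*

In part (2), one null set serves for all constraints, starting sets and ways of breaking ties. No bound on the number of iterations is asserted.

For these programs $L^*$ is piecewise linear on bounded sets, and only countably many policies ever maximize the Lagrangian. With equalities $g(x)=b$, Lagrangian maximization therefore yields a feasible pure policy for only countably many $b$.

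### Below the threshold

Now let $S=[0,1]$ and $0\le\beta<3/2$. We shall construct a random compact set $D\subset[3/4,7/8]$ and a random $f_0\in C_\beta(D)$ with the following property.

**(E)** For each $h\in C_\beta[0,1]$ with $[h]_\beta\le2$, with probability at least $1/2$, the function $f_0+h$ has a unique maximizer $x^*$ on $D$, and $x^*$ maximizes $f_0(x)+h(x)-yx$ on $D$ for no $y\ne0$.

The set $D$ is a binary tree. The branch preferred by the maximizer reveals whether a slope of $h$ exceeds a given price. Later prices use these answers to track the slope, and occasionally match it almost exactly.

**The tree.** Choose $\alpha\in(0,1)$ with $\alpha>\beta-\frac12$. Constants $C$ now depend only on $\alpha$ and $\beta$. Steps are indexed by $i\ge i_0$, where $i_0$ is large. Put

$$\ell_{i_0}=\tfrac1{16},\qquad s_i=i^{-6}\ell_i,\qquad \ell_{i+1}=i^{-6}s_i,\qquad \Lambda_i=2\omega(\ell_{i+1})/\ell_{i+1}.$$

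The $\Lambda_i$ are nondecreasing, and

$$2\le\Lambda_i\le C(i\log i)^\beta\le Ci^{\alpha+1/2},\qquad \Lambda_is_i\le C\omega(s_i).$$

For each step draw $t_i$ uniform on $[0,\ell_i]$, $u_i$ uniform on $[0,1]$, and one of three equally likely types, all independently. For a sequence $\sigma$ of binary digits define predictions $p_i$ and prices $\tau_i$ as follows, starting from $p_{i_0}=0$.

- *Idle step.* The digit $\sigma_i$ must be 0. Set $\tau_i=0$ and $p_{i+1}=p_i$.
- *Tracking step.* Set $\tau_i=p_i+u_i$. Let $p_{i+1}$ be the point of $[-\Lambda_i,\Lambda_i]$ nearest to $p_i+i^\alpha(2\sigma_i-1)$.
- *Guessing step.* Let $\tau_i$ be the image of $u_i$ under the increasing affine map of $[0,1]$ onto $[p_i-i,\,p_i+i]\cap[-\Lambda_i-1,\,\Lambda_i+1]$. Set $p_{i+1}=p_i$.

Thus $\tau_i$ involves only digits before $i$, and $|\tau_i|\le\Lambda_i+1$. Let $D$ consist of the points $x(\sigma)$, where

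$$x(\sigma)=\tfrac34+\sum_i(t_i+\sigma_is_i),\qquad f_0(x(\sigma))=-\sum_i\sigma_i\tau_is_i .$$

If two sequences first differ at step $i$, their points are between $s_i/2$ and $2s_i$ apart, and digit 1 gives the point on the right. Their values differ by at most $C\Lambda_is_i$. Hence $f_0\in C_\beta(D)$.

**The greedy path.** Fix $h$ with $[h]_\beta\le2$. Let $\bar h_i(x)$ be the mean of $h$ over $[x,x+\ell_{i+1}]$. Then

$$|\bar h_i'|\le\Lambda_i,\qquad|\bar h_i-h|\le\Lambda_i\ell_{i+1}.$$

Starting from $X_{i_0}=3/4$, put

$$M_i=\frac{h(X_i+\ell_i)-h(X_i)}{\ell_i},\qquad A_i=\frac{\bar h_i(X_i+t_i+s_i)-\bar h_i(X_i+t_i)}{s_i}.$$

Choose $\sigma_i=1$ exactly when the step is not idle and $A_i>\tau_i$. Set $X_{i+1}=X_i+t_i+\sigma_is_i$. Note that $M_{i+1}=\bar h_i'(X_{i+1})$, and that $A_i$ is determined by $t_i$ and the earlier steps.

Let $\Delta_i=M_{i+1}-M_i$ and $v_i=E\Delta_i^2$. Condition on the earlier steps, the type and $u_i$. Put

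$$V(t)=\max\{\bar h_i(X_i+t),\ \bar h_i(X_i+t+s_i)-\tau_is_i\},$$

omitting the second entry at an idle step. Then $M_{i+1}=V'(t_i)$ almost surely, so its conditional mean is $(V(\ell_i)-V(0))/\ell_i$. Since $|V(t)-h(X_i+t)|\le C\Lambda_is_i$, we get

$$\bigl|E(\Delta_i\mid\text{earlier steps})\bigr|\le C\Lambda_ii^{-6}. \tag{F}$$

Expand $EM_{i+1}^2-EM_i^2$ and sum over $i$. Since $\Lambda_i^2i^{-6}\le Ci^{-3}$, this gives

$$\sum_{i\le N}v_i\le\Lambda_N^2+C\le CN^{2\alpha+1}. \tag{G}$$

Next, $A_i$ is an average of $\bar h_i'$, so Jensen's inequality gives

$$E(A_i-M_i)^2\le E\,\frac1{\ell_i}\int_0^{\ell_i+s_i}\bigl(\bar h_i'(X_i+t)-M_i\bigr)^2dt\le3v_i+Ci^{-3}. \tag{H}$$

For the last inequality, the part over $[0,\ell_i]$ is the mean of $\Delta_i^2$ given an idle step, which has probability $1/3$.

**Tracking.** Let $e_i=M_i-p_i$. Let $\zeta_i=2\sigma_i-1$ at tracking steps, and $\zeta_i=0$ otherwise. Because $|M_{i+1}|\le\Lambda_i$, we have $|e_{i+1}|\le|e_i+\Delta_i-i^\alpha\zeta_i|$. Hence

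$$e_{i+1}^2\le e_i^2+2e_i\Delta_i-2i^\alpha\zeta_ie_i+2\Delta_i^2+2i^{2\alpha}.$$

At a tracking step $\zeta_i(A_i-\tau_i)=|A_i-\tau_i|$, and so

$$\zeta_ie_i\ge|A_i-p_i|-|A_i-M_i|-2 .$$

The type is independent of $(A_i,p_i,M_i)$. Taking expectations and using (F) and (H),

$$\tfrac23\,i^\alpha E|A_i-p_i|\le Ee_i^2-Ee_{i+1}^2+C(v_i+i^{2\alpha}).$$

By (G), it follows that $\sum_{i\le N}i^\alpha E|A_i-p_i|\le CN^{2\alpha+1}$. Since $\alpha<1$, summing over dyadic ranges gives

$$\sum_ii^{-2}E|A_i-p_i|<\infty .$$

Call $i$ *accurate* if $|A_i-p_i|\le i-1$. By Markov's inequality, the sum of $1/i$ over inaccurate steps has finite mean. So the sum of $1/i$ over accurate steps diverges almost surely.

Fix $\eta\in(0,1)$. At an accurate step the guessing interval contains $[A_i-1,A_i+1]$ and has length at most $2i$. Given $t_i$ and the earlier steps, each of the two events

$$\{\text{guessing step},\ 0<\tau_i-A_i<\eta\},\qquad\{\text{guessing step},\ 0<A_i-\tau_i<\eta\} \tag{I}$$

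then has probability at least $\eta/(6i)$.

Lévy's form of the Borel–Cantelli lemma (15) says that adapted events occur infinitely often, almost surely, wherever their conditional probabilities have infinite sum. So almost surely both events (I) occur infinitely often, for every rational $\eta\in(0,1)$.

**Proof of (E).** At a non-idle step, $\tau_i$ has density at most 1 given the type, $t_i$ and the earlier steps. Hence, with probability at least $1-2\sum_{i\ge i_0}i^{-2}\ge1/2$,

$$|A_i-\tau_i|>i^{-2}\quad\text{at all non-idle steps.} \tag{J}$$

Let $x^*=\lim X_i$, and let $x'\in D$ first leave the greedy path at step $i$. Dropping all later steps and replacing $h$ by $\bar h_i$ changes the value of $f_0+h$ at either point by at most $C\Lambda_i\ell_{i+1}\le i^{-2}s_i/2$. After these changes the two values differ by exactly $|A_i-\tau_i|s_i$, in favor of the greedy path. Therefore

$$\Bigl|(f_0+h)(x^*)-(f_0+h)(x')-|A_i-\tau_i|\,s_i\Bigr|\le i^{-2}s_i .$$

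By (J), $x^*$ is the unique maximizer. By (I), on each side of $x^*$ there are points $x'$ whose loss is an arbitrarily small multiple of $|x'-x^*|$. So $x^*$ ceases to be a maximizer under every nonzero linear tilt. This proves (E).

**Infinite runs.** Take the single equality $g(x)=x-\frac12=0$ and $S_0=\{0,1\}$. The Extended Slater Condition holds. Suppose some run terminates for almost every $f\in C_\beta[0,1]$, with Borel set $P$ and measure $\mu$. Termination is unaffected by positive scaling of $f$, so assume $\|h\|_\beta\le1$ on the support of $\mu$.

Apply (E) to $h(x)-yx$ for $y\in[0,1]$. The events (I) and (J) are jointly measurable in $h$, $y$ and the random draws. By Fubini's theorem we can fix $(D,f_0)$ so that the conclusion of (E) holds on a set of pairs $(h,y)$ of positive product measure. Call these pairs *good*.

Extend $f_0$ to a member of $C_\beta[0,1]$ with $f_0(0)=0$, which is possible because $\omega$ is concave. Put

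$$t(h,y)=\max_{x\in D}\{f_0(x)+h(x)-yx\}-h(0),$$

$$f^t(x)=f_0(x)+t\,(1-2x)^+-K\,\omega\bigl(\operatorname{dist}(x,D\cup\{0\})\bigr).$$

The numbers $t(h,y)$ are bounded. So one large $K$ forces every maximizer of $f^t+h-yg$ into $D\cup\{0\}$, for all these $t$, $h$ and $y$.

Let $(h,y)$ be good, let $t=t(h,y)$, and use the objective $f^t+h$. The Lagrangian at $y$ is maximized exactly at $0$ and $x^*$. Their mixture with mean $1/2$ is optimal and has value $L^*(y)$. Every optimal strategy is supported on these two points, so it must use $x^*$.

Suppose $x^*$ is first generated at iteration $k$. Then $y^k=y$ by (E). Since $0\in S_k$, we get $z^k=L^*(y)$. Thus $S_k$ already supports an optimal strategy and contains $x^*$, a contradiction. So $x^*$ is never generated, and no run terminates.

The map $y\mapsto t(h,y)$ has difference quotients in $[-7/8,-3/4]$, so it preserves positive measure. Hence $f^t+h\notin P$ on a set of pairs $(t,h)$ of positive measure. But for each $t$ this happens with $\mu$-probability zero. The contradiction yields the

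**THRESHOLD THEOREM:**

*Let $0\le\beta<3/2$, $S=[0,1]$ and $S_0=\{0,1\}$, with the single constraint $x-\frac12=0$. It is false that some run terminates for almost every $f\in C_\beta[0,1]$. In particular, the exponent $3/2$ in the Termination Theorem cannot be lowered.*

Neither proof covers $\beta=3/2$.

## STABILITY

We turn to programs that are feasible but violate (Q). Then $e\,g\ge0$ on $S$ for some nonzero $e\in Y$, and every feasible strategy is supported on $Z=\{x:e\,g(x)=0\}$. *If $Z$ is nowhere dense in $S$, part (1) of the Termination Theorem fails.*

To see this, let $\mathcal K\subset C(S)$ be compact. Choose $\delta_k>0$ so that $g$ and all $h\in\mathcal K$ vary by at most $4^{-k}$ over distance $\delta_k$. By compactness there is $a_k>0$ such that each point of $Z$ lies within $\delta_k$ of a policy at distance at least $a_k$ from $Z$. Put

$$f(x)=\sum_{k\ge1}2^{-k}\min\{1,\operatorname{dist}(x,Z)/a_k\}.$$

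Moving from a point of $Z$ to that policy raises $f+h-y\,g$ by at least $2^{-k}-(1+\|y\|_1)4^{-k}$, which is positive for large $k$. So no Lagrangian maximizer lies in $Z$. Termination would produce one, and hence no run terminates for any objective in $f+\mathcal K$.

Greenberg treats programs without his condition by relaxing every constraint by $\varepsilon>0$. This adds $\varepsilon\|y\|_1$ to the full and restricted dual objectives. Suppose that $f$ is finitely peaked, $g$ is Lipschitz, and $S_0$ supports a strategy feasible for the original program.

For $y\in Y$ the restricted dual objective is at least $\min f+\varepsilon\|y\|_1$. At $y=0$ it is at most $\max f$. The multipliers of every run are therefore bounded, and the run terminates.

Suppose further that $L^*$ has a minimizer $y^*$ on $Y$. Every perturbed dual solution $y^\varepsilon$ lies in the polytope $\{y\in Y:\|y\|_1\le\|y^*\|_1\}$. There $L^*$ is a maximum of finitely many affine functions. Hence, for some $c>0$,

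$$L^*(y)-L^*(y^*)\ge c\,d(y),$$

where $d$ is the $\ell_1$-distance to the minimizers in the polytope. Comparing $y^\varepsilon$ with the nearest of these gives $c\,d(y^\varepsilon)\le\varepsilon\,d(y^\varepsilon)$. So $d(y^\varepsilon)=0$ when $\varepsilon<c$, and we obtain the

**EXACT PERTURBATION THEOREM:**

*Let $\beta>3/2$. For almost every $f\in C_\beta(S)$ the following holds for every feasible Lipschitz constraint system, with no constraint qualification.*

*(1) For each $\varepsilon>0$, every run on the perturbed program terminates, provided $S_0$ supports a strategy feasible for the original program.*

*(2) If the original dual has a solution, then for all sufficiently small $\varepsilon$ every perturbed dual solution solves it exactly.*
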